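# Characterizing Upper Probabilities Approximately with Covers of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper probability measures are characterized by inequalities, one for each way of covering an event by a multiset of events. We ask how far, in the supremum norm, a set function on $N$ states can be from every upper probability measure if it satisfies the inequalities for covers with at most $m$ sets. For fixed $\eta>0$ and large $N$, the worst case has order $\min(1,\sqrt{\log(2N/m)/m})$ for $m\le N$ and order $\sqrt N/m$ for $N\le m\le N^{(1/2-\eta)N}$. It is zero for $m\ge N^{(N+1)/2}$. The same quantity measures how much the Halpern–Pucella logic loses when its cover axiom is truncated.

## 1 INTRODUCTION

Someone who reports upper probabilities is claiming that a set of probability measures stands behind her numbers, and this claim can be tested. Suppose that tomorrow will be rainy, snowy, or dry. A forecaster gives upper probability .6 to "rainy or snowy", .6 to "rainy or dry", and .3 to "rainy". The first two events cover every outcome once and cover rain twice. So any measure respecting the first two numbers gives rain probability at most .2, and a cover with two sets has refuted her.

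Anger and Lembcke [1985] show that every false claim of this kind is refuted by some cover. Halpern and Pucella [2001] turn this into an axiom of their logic of upper probabilities. Their completeness proof rests on the existence of constants $B_N$ such that, on $N$ states, covers with at most $B_N$ sets suffice. They also give a function that satisfies the familiar inclusion-exclusion properties without being an upper probability measure. That function, however, is only a small perturbation of one. This suggests a question: if a function passes every test involving at most $m$ sets, how wrong can it be?

In this paper, we answer the question up to a constant factor, for large $N$ and all $m\le N^{(1/2-\eta)N}$, where $\eta>0$ is fixed. The error has order $\min(1,\sqrt{\log(2N/m)/m})$ until $m$ reaches $N$, and order $\sqrt N/m$ after that. Thus covers of logarithmic size achieve any fixed accuracy, while exactness requires $B_N=N^{(1/2+o(1))N}$.

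The upper bound follows quickly from known results in discrepancy theory [Spencer 1985; Dadush et al. 2018; Reis and Rothvoss 2022]. Our main contribution is the lower bound. It is not enough to find a large cover that no small cover approximates. The function must have a value at *every* event, and small covers can be chained through intermediate events. For probability measures, chaining reduces everything to additivity for two sets. It can be powerful for upper probabilities too: if we ask only that the function dominate some probability measure, to a fixed small accuracy, we show that covers of size $\Theta(\log\log N)$ are necessary and sufficient. So we need examples in which chaining gains nothing.

The closest earlier work on upper probabilities concerns exact characterizations. Walley [1991, Appendix B] weakens coherence by bounding the number of bets. Pelessoni and Vicig [2016] study this hierarchy further; on linear spaces of gambles it collapses at level three. Quaeghebeur [2010] gives finite lists of constraints for finite spaces, and Studený and Kratochvíl [2021] identify the irredundant ones. For the larger class of fractionally subadditive functions, Bangachev and Weinberg [2023] study a hierarchy based on partitions of bounded size, under multiplicative approximation. We know of no earlier estimate of the distance considered here.

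Section 2 states the main theorem and proves the upper bounds, and Section 3 proves the lower bound. Section 4 treats domination. In Section 5 we return to the logic, and show that, for $m$ up to a constant fraction of the number of truth assignments, no axioms with $m$ terms beat the truncated cover axiom by more than a constant factor.

## 2 COVERS OF BOUNDED SIZE

Throughout, $\Omega$ is a finite nonempty set, all of whose subsets are measurable. We write $\mu(f)$ for the expectation of $f$ under $\mu$, $\log$ for the logarithm to base 2, and $c_1,c_2,\ldots$ for positive absolute constants. A nonempty set $\mathcal P$ of probability measures has *upper probability measure* $\mathcal P^*(A)=\sup_{\mu\in\mathcal P}\mu(A)$ and lower probability $\mathcal P_*(A)=\inf_{\mu\in\mathcal P}\mu(A)$.

By a *set function* we mean a map $v:2^\Omega\to[0,1]$ with $v(\emptyset)=0$ and $v(\Omega)=1$. Its *conjugate* is $\underline v(C)=1-v(\overline C)$, so the conjugate of $\mathcal P^*$ is $\mathcal P_*$. A multiset $\{\{A_1,\ldots,A_j\}\}$ is an *$(n,k)$-cover of $(A,\Omega)$*, for integers $n,k\ge0$, if $\sum_i1_{A_i}\ge k+n1_A$.

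**Theorem 2.1:** [Anger and Lembcke 1985] *A set function $v$ is an upper probability measure iff it satisfies*

**UP3.** *$k+nv(A)\le\sum_{i=1}^jv(A_i)$ whenever $\{\{A_1,\ldots,A_j\}\}$ is an $(n,k)$-cover of $(A,\Omega)$.*

Call $v$ *$m$-consistent* if UP3 holds whenever $j\le m$. Let
$$\operatorname{dist}(v)=\inf_{\mathcal P}\max_A|v(A)-\mathcal P^*(A)|,$$
and let $\Delta(N,m)$ be the supremum of $\operatorname{dist}(v)$ over $m$-consistent set functions on at most $N$ states. Finally, put
$$\rho(N,m)=\begin{cases}\min\left(1,\sqrt{\log(2N/m)/m}\right)&\text{if }m\le N,\\ \sqrt N/m&\text{if }m\ge N.\end{cases}$$

**Theorem 2.2:** *Let $N\ge2$ and $m\ge1$.*

*(a) $\Delta(N,m)\le c_1\rho(N,m)$.*

*(b) For each $\eta\in(0,\frac12)$ there is an $N_\eta$ such that, if $N\ge N_\eta$ and $m\le N^{(1/2-\eta)N}$, then $\Delta(N,m)\ge c_2\sqrt\eta\,\rho(N,m)$. This is witnessed by a function that differs from an upper probability measure on only one set.*

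*(c) If $m\ge N^{(N+1)/2}$, then $\Delta(N,m)=0$.*

Halpern and Pucella's constant $B_N$ bounds $n$ and $k$ as well as $j$. This makes no difference, since $n+k\le j$ when $A\neq\emptyset$. So (b) and (c) show that its least possible value is $N^{(1/2+o(1))N}$.

We use UP3 in the following form.

**Lemma 2.3:** *A set function $v$ is $m$-consistent iff, for all $D\ne\Omega$ and all $C_1,\ldots,C_j$ with $j\le m$, the function $F=\sum_i1_{C_i}$ satisfies*
$$\sum_i\underline v(C_i)\le(1-\underline v(D))\max_{\overline D}F+\underline v(D)\max_\Omega F.\tag{1}$$

**Proof:** Put $A=\overline D$ and $A_i=\overline{C_i}$. The left side of UP3 equals $k(1-v(A))+(n+k)v(A)$. So the strongest instance for these sets has $k=j-\max_\Omega F$ and $n+k=j-\max_AF$, and it rearranges to (1). The instances with $A=\emptyset$ repeat those with $A=\Omega$ and $n=0$. ∎

We also need an approximate Carathéodory theorem. For $m\le N$ it is Corollary 5 of [Reis and Rothvoss 2022]. For $m\ge N$ it is the reduction of Dadush et al. [2018] (see also Theorem 2 of Reis and Rothvoss), combined with Spencer's [1985] $O(\sqrt N)$ bound for balancing vectors in $[-1,1]^N$.

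**Theorem 2.4:** *If $V\subseteq[-1,1]^N$, then every point in the convex hull of $V$ is within $c_1\rho(N,m)$, in the supremum norm, of an average of $m$ members of $V$, repetitions allowed.*

**Proof of Theorem 2.2(a) and (c):** Let $v$ be $m$-consistent. Put $g_C=\underline v(C)-1_C$ and, for $D\ne\Omega$, let $V_D=\{g_C:C\subseteq\Omega\}\cup\{-g_D\}$.

No sum of at most $m$ members of $V_D$ is everywhere positive. For suppose $\sum_ig_{C_i}-ng_D>0$, and let $S=\sum_i\underline v(C_i)$. Then $F<S-n\underline v(D)$ on $\overline D$, and $F<S+n(1-\underline v(D))$ on $\Omega$. Together these contradict (1).

Let $\zeta_D\ge0$ be the maximum of $\min_\Omega g$ over the convex hull of $V_D$. By Theorem 2.4 and the previous paragraph, $\zeta_D\le c_1\rho(N,m)$. By the minimax theorem, some probability measure $\mu_D$ has $\mu_D(g)\le\zeta_D$ for all $g\in V_D$. That is, $\mu_D(C)\ge\underline v(C)-\zeta_D$ for all $C$, and $\mu_D(D)\le\underline v(D)+\zeta_D$. Taking $\mathcal P=\{\mu_D:D\ne\Omega\}$ gives $\operatorname{dist}(v)\le\max_D\zeta_D$, which proves (a).

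Part (c) is a standard determinant argument. If $\operatorname{dist}(v)>0$, then for some $D$ a nonnegative combination $g$ of $V_D$ is everywhere positive. Adding $\sum_\omega(g(\omega)-\min g)g_{\{\omega\}}$ makes it a positive constant. Each member of $V_D$ is a constant plus or minus an indicator. Hence the nonnegative coefficient vectors that give constant functions form a pointed cone, defined by at most $N-1$ equations with coefficients in $\{0,\pm1\}$.

Some extreme ray of this cone gives a positive constant. By Cramer's rule and Hadamard's inequality, that ray contains a nonzero integer vector with at most $N$ nonzero entries, each at most $N^{(N-1)/2}$. So a sum of at most $N^{(N+1)/2}$ members of $V_D$ is everywhere positive, and therefore $m<N^{(N+1)/2}$. ∎

## 3 THE LOWER BOUND

As in Halpern and Pucella's example, we raise an upper probability measure at a single set. The state space has two main parts. The first consists of sign vectors whose coordinates nearly cancel, although no small group of coordinates does so at every state. It forces a refuting cover to use many different sets of a certain kind. The second part forces the cover to use about $1/\epsilon$ further sets for each of those.

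The first part comes from a random construction of a type common in discrepancy theory.

**Lemma 3.1:** *Let $r\ge4$ be an integer and let $r^{-1/2}\le\theta\le\frac12$. There are $d$ and $X=-X\subseteq\{\pm1\}^d$, with $|X|\le c_3re^{2\theta^2r}$, such that:*

**X1.** *$|\sum_ix_i|\le\theta d/400$ for all $x\in X$;*

**X2.** *under some probability measure $\nu_X$ on $X$, the coordinates have mean 0 and are pairwise uncorrelated;*

**X3.** *for every $y\in\mathbb R^d$ and every set $I$ of at most $r$ coordinates, some $x\in X$ has $\langle y,x\rangle\ge\theta\sum_{i\in I}y_i$.*

**Proof:** Let $L=\theta^2r\ge1$, let $d$ be the least power of 4 that is at least $1600^2r$, and let $U$ be uniform on $\{\pm1\}^d$. Given $y$ and $I$, put $S(x)=\langle y,x\rangle-\theta\sum_Iy_i$, and let $Q$ have density $\prod_{i\in I}(1+\theta x_i)$ with respect to $U$.

Under $Q$, the variable $S$ is a sum of independent centered variables, each with fourth moment at most three times its squared variance (as $\theta\le\frac12$). Hence $\mathbb ES^4\le3(\mathbb ES^2)^2$, and Hölder's inequality gives $(\mathbb E|S|)^2\ge\mathbb ES^2/3$. Also $(\mathbb E|S|/2)^2\le\mathbb ES^2\cdot Q(S\ge0)$. So $Q(S\ge0)\ge1/12$.

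The density has second moment at most $(1+\theta^2)^r\le e^L$, so Cauchy–Schwarz gives $U(S\ge0)\ge e^{-L}/144$. By Hoeffding's inequality, the vectors violating X1 have measure at most $2e^{-8L}\le e^{-L}/288$. Thus, conditional on X1, each half-space in X3 has probability at least $\alpha=e^{-L}/288$.

The $\varepsilon$-net theorem [Haussler and Welzl 1987; Blumer et al. 1989] says that some $O((d/\alpha)\log(1/\alpha))$ points in the support of a distribution on $\mathbb R^d$ meet all half-spaces of probability at least $\alpha$. This gives $O(re^{2L})$ vectors satisfying X1 and X3.

Now take the $4\times4$ matrix with $-1$ on the diagonal and 1 elsewhere. Its Kronecker power of order $d$ is a Hadamard matrix with row sums $\sqrt d\le\theta d/400$. Add its rows to our set, close under negation, and let $\nu_X$ be uniform on these rows and their negatives. ∎

For the second part, we express a slightly biased coin as an affine function of fair coins. A *coin system* consists of $\pm1$-valued random variables $\xi_0,\ldots,\xi_q$ on a finite probability space, not necessarily independent, such that $\xi_1,\ldots,\xi_q$ have mean 0 and
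$$\xi_0=\epsilon+\sum_{j=1}^q\beta_j\xi_j$$
at every outcome. Its *size* is $q$, its *bias* is $\epsilon$, and its *weight* is $\sum_j|\beta_j|$. The *basic system* has $\xi_1,\xi_2$ independent, $\xi_3=-\xi_1\xi_2$, and $\xi_0=\max(\xi_1,\xi_2)=\frac12(1+\xi_1+\xi_2+\xi_3)$. It has size 3, bias $\frac12$, and weight $\frac32$.

**Lemma 3.2:** *For every $T\ge1$, there is a coin system with weight at most 4 and bias in $[2^{-T-1},2^{-T}]$ whose size is at most $3\lceil T\rceil$, and at most $(2+o(1))T/\log T$ as $T\to\infty$.*

**Proof:** Independent systems can be multiplied, since
$$\xi_0\xi_0'=\epsilon\epsilon'+\sum_j\epsilon'\beta_j\xi_j+\sum_j\beta_j'(\xi_0\xi_j').$$
Sizes add, biases multiply, and weights $w,w'$ give weight $\epsilon'w+w'$. Multiplying by $i$ copies of the basic system therefore takes weight $w$ to at most $2^{-i}w+3$. Starting from the trivial system $\xi_0=1$, this gives the bound $3\lceil T\rceil$.

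For large $T$ we use a theorem of Alon and Vũ [1997], which extends a construction of Håstad: there are invertible $q\times q$ matrices $A$ with entries in $\{0,1\}$ whose inverses have an entry of absolute value $q^{(1/2+o(1))q}$. The $\pm1$ matrix
$$M=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2A\end{pmatrix},$$
indexed by $0,\ldots,q$, has $-\frac12A^{-1}$ as a block of its inverse. Let $R_q$ be the largest $\ell_1$ norm of a column of $M^{-1}$. Using Hadamard's inequality for the upper bound, we get $\log R_q=(\frac12+o(1))q\log q$.

After permuting rows and negating columns of $M$, we may assume that column 0 of $M^{-1}$ is $R_q$ times a probability vector. Under this vector, the rows $\xi_0,\ldots,\xi_q$ of $M$ have means $1/R_q,0,\ldots,0$. If $s_j$ is the sum of column $j$ of $M^{-1}$, then $\sum_js_j\xi_j=1$, with $s_0=R_q$ and $|s_j|\le R_q$. Dividing by $R_q$ gives a system of size $q$, bias $1/R_q$, and weight at most $q$.

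For $T\ge0$, let $f(T)\le3\lceil T\rceil$ be the least size of a system with bias in $[2^{-T-1},2^{-T}]$ and weight at most its size. For large $T$, take the largest $q$ with $\log R_q\le T$. Then $q=(2+o(1))T/\log T$ and $T'=T-\log R_q=o(T)$, and multiplication gives $f(T)\le q+f(T')$.

With $u(T)=T/\log(T+4)$, we have $u(T')=o(u(T))$. Iterating the recurrence until the argument is bounded gives a geometric series, so $f(T)=O(u(T)+1)$. One more application gives $f(T)\le(2+o(1))T/\log T$.

Finally, let $i=\lceil\log T\rceil$. For large $T$, the system witnessing $f(T-i)$ has weight at most $T\le2^i$. Multiply it by $i$ copies of the basic system. ∎

**Proposition 3.3:** *Let $r$, $\theta$, and $X$ be as in Lemma 3.1, and take a coin system of size $q$, bias $\epsilon\in(0,\frac12]$, and weight at most 4. There is a set function $v$ on $|X|+q+1$ states, differing from an upper probability measure on only one set, such that:*

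*(a) $\operatorname{dist}(v)\ge\theta\epsilon/400$;*

*(b) $v$ is $m$-consistent for all $m\le\max(r,r/(5\epsilon))$;*

*(c) on each family of at most $r$ sets, $v$ agrees with some upper probability measure.*

**Proof:** Some outcome of the coin system has $\xi_0=-1$. By negating pairs $(\xi_j,\beta_j)$, we may assume that every $\xi_j$ is $-1$ there. Writing $E_j$ for the event $\xi_j=1$, we then have
$$\sum_j\beta_j=1+\epsilon\qquad\text{and}\qquad1_{E_0}=\sum_j\beta_j1_{E_j}.\tag{2}$$

Let $Z=\{1,\ldots,q\}$, $W=X\sqcup Z$, and $\Omega=W\sqcup\{a\}$. Let $\nu_Z$ be the probability measure on $Z$ proportional to $|\beta_j|$, so that $|\beta_j|\le4\nu_Z(j)$. Let $\mu_0$ give $a$ mass $\frac12$ and equal $\frac14\nu_X+\frac14\nu_Z$ on $W$. Define two kinds of *generators*:

- for each coordinate $i$, the set $H_i=Z\cup\{x\in X:x_i=1\}$;
- for each outcome $o$ of the coin system, the set $G_o$ consisting of $\{j\in Z:o\in E_j\}$, together with all of $X$ if $o\in E_0$.

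No generator equals $W$, by (2) and the symmetry of $X$. Let $\mathcal P$ consist of the probability measures $\mu$ with $\mu(S)\ge\mu_0(S)$ for every generator $S$. Put $\delta=\theta\epsilon/100$, and let $v=\mathcal P^*$ except that $v(\{a\})=\frac12+\delta$. Equivalently, $\underline v=\mathcal P_*$ except that $\underline v(W)=\frac12-\delta$.

*Step 1: the distance.* Consider $g=\mathbb E_o1_{G_o}+\frac\epsilon d\sum_i1_{H_i}$, a combination of generators with total coefficient $1+\epsilon$. It equals 0 at $a$, $\frac12+\epsilon$ on $Z$, and $\frac12+\epsilon+\frac\epsilon{2d}\sum_ix_i$ at $x\in X$. So $\mu_0(g)=\frac12(\frac12+\epsilon)$ and, by X1, $g\le(\frac12+\epsilon)1_W+\delta/8$. Hence, if $\zeta\ge0$ and $\mu(S)\ge\mu_0(S)-\zeta$ for every generator $S$, then
$$\mu(W)\ge\tfrac12-2\zeta-\delta/4.$$
Taking $\zeta=0$ shows that $\underline v\le\mathcal P_*$. Moreover, $\underline v=\mu_0$ on generators. So if some lower probability is within $\zeta$ of $\underline v$, then $\frac12-\delta+\zeta\ge\frac12-2\zeta-\delta/4$. This gives $\zeta\ge\delta/4$, proving (a).

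*Step 2: intermediate events.* For each $C\notin\{W,\Omega\}$, linear programming duality lets us fix a nonnegative combination $\phi$ of indicators of generators, and a real $\kappa_C$, such that $\psi_C=\phi-\kappa_C$ satisfies
$$\psi_C\le1_C\qquad\text{and}\qquad\mu_0(\psi_C)=\mathcal P_*(C).$$
Let $y_C\in\mathbb R^d$ list the coefficients of the $H_i$ in $\phi$. Put $h_C=\|y_C\|_1$ and $\sigma_C=\mu_0(1_C-\psi_C)$. We drop the subscript $C$ for the rest of this step.

Evaluating $\psi$ outside $C$ gives $\kappa\ge0$, and the contribution of $a$ to $\sigma$ gives $\sigma\ge\frac12(1_C(a)+\kappa)$. Since $\mathcal P_*(C)\ge0$, $\phi(a)=0$, and $\phi\le1+\kappa$, we have $\kappa\le\mu_0(\phi)\le\frac12(1+\kappa)$. Thus $\mu_0(\phi)\le1$. As $\mu_0(H_i)=\frac38$, it follows that $h\le3$.

Call $C$ *heavy* if some coordinate of $y$ exceeds $\frac12$. The following fact is what defeats chaining:
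$$\text{if }C\text{ is not heavy, then }h\le40\sigma.\tag{3}$$
If $a\in C$, then $\sigma\ge\frac12$, and (3) is clear. Otherwise there is some $\omega\in W\setminus C$, and $\phi(\omega)\le\kappa\le2\sigma$. If $\omega\in Z$, then $h\le\phi(\omega)$, and again we are done.

So let $\omega\in X$. On $X$ we have $\psi(x)=b+\frac12\langle y,x\rangle$ for a constant $b\ge h/2-\kappa$. Also $2b=\psi(\omega)+\psi(-\omega)\le1$. If $b<0$, then $h\le2\kappa\le4\sigma$. If $0\le b\le\frac12$, note that $\psi\le1_C$ implies $1_C-\psi\ge\psi(1-\psi)$ pointwise. By X2,
$$4\sigma\ge\nu_X(\psi-\psi^2)=b(1-b)-\tfrac14\|y\|_2^2\ge\frac h4-\frac\kappa2-\frac h8\ge\frac h8-\sigma.$$
This proves (3).

*Step 3: small covers.* Take numbers $\lambda_C\ge0$ for $C\notin\{W,\Omega\}$ such that either

(i) at most $r$ of them are nonzero, or

(ii) they are integers with sum at most $r/(5\epsilon)$.

Let $F=\sum\lambda_C1_C$ and $t=\max_WF$. We claim that
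$$\sum\lambda_C\mathcal P_*(C)\le(\tfrac12+\delta)F(a)+(\tfrac12-\delta)t.\tag{4}$$
It suffices to show that $s=\frac12F(a)+\frac12t-\sum\lambda_C\mathcal P_*(C)$ is at least $\delta t$.

Let $\Psi$, $K$, and $Y$ be the $\lambda$-weighted sums of the $\psi_C$, $\kappa_C$, and $y_C$. The function $R=t-\Psi$ is nonnegative on $W$, and
$$s=\tfrac12(F(a)+K)+\tfrac14\nu_X(R)+\tfrac14\nu_Z(R).$$
So $s\ge0$, $K\le2s$, and $\nu_X(R)+\nu_Z(R)\le4s$. Also $\sum\lambda_C\sigma_C=\mu_0(F-\Psi)\le s$. Since $R(x)=\nu_X(R)-\frac12\langle Y,x\rangle$ on $X$,
$$\langle Y,x\rangle\le8s\quad\text{for all }x\in X.\tag{5}$$

Now consider the functional $\Lambda(f)=\sum_{j\in Z}\beta_jf(j)-\nu_X(f)$. By (2), $\Lambda(1_{G_o})=0$, $\Lambda(1_{H_i})=\frac12+\epsilon$, and $\Lambda(1)=\epsilon$. Therefore
$$\left|\epsilon(t+K)-(\tfrac12+\epsilon)\|Y\|_1\right|=|\Lambda(R)|\le4\nu_Z(R)+\nu_X(R)\le16s,$$
which gives $\epsilon t-16s\le\|Y\|_1\le2(\epsilon t+17s)$.

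Suppose that $s<\delta t$. Then $t>0$ and $s<\epsilon t/200$, so $.92\,\epsilon t\le\|Y\|_1\le2.5\,\epsilon t$. Let $J$ be the sum of $\lambda_C$ over heavy sets $C$. By (3), the other sets contribute at most $40s\le.2\,\epsilon t$ to $\|Y\|_1$. Heavy sets have $\frac12<h_C\le3$, so
$$.24\,\epsilon t\le J\le5\epsilon t.$$

For each heavy $C$ with $\lambda_C>0$, choose a coordinate at which $y_C$ exceeds $\frac12$, and let $I$ be the set of chosen coordinates. Then $\sum_IY_i\ge J/2\ge.12\,\epsilon t$. In case (i), $|I|\le r$. In case (ii), $|I|\le J\le5\epsilon t\le r$. So X3 gives an $x\in X$ with $\langle Y,x\rangle\ge.12\,\theta\epsilon t=12\delta t$. This contradicts (5) and proves (4).

*Step 4: conclusion.* For (b), we check (1). If $D\ne W$, then (1) is inherited from $\mathcal P_*$, since $\underline v\le\mathcal P_*$ with equality at $D$. If $D=W$, apply (4) to the $C_i$ other than $W$ and $\Omega$, on which $\underline v=\mathcal P_*$. Restoring a copy of $W$ adds $\underline v(W)=\frac12-\delta$ to both sides, and restoring a copy of $\Omega$ adds 1. Since $\max_WF\le\max_\Omega F$, we get (1).

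For (c), we may pass to conjugates. Fix at most $r$ sets. By case (i) of (4) and the minimax theorem, some probability measure $\mu$ has $\mu(W)=\frac12-\delta$ and $\mu(C)\ge\mathcal P_*(C)$ for each of these sets other than $W$. Then $(\mathcal P\cup\{\mu\})_*$ agrees with $\underline v$ on all of them. ∎

**Proof of Theorem 2.2(b):** Choose $c_4\ge e^4$ so that $c_3\sqrt{Nr}+4\le N$ whenever $4\le r\le N/c_4$. Assume $N\ge4c_4$.

First let $m\le N/c_4$. Take $r=\max(m,4)$, $\theta=\frac12\min(1,\sqrt{\ln(N/r)/r})$, and the basic coin system. Then $\theta^2r\ge1$, and Proposition 3.3 gives an $m$-consistent $v$ on at most $c_3\sqrt{Nr}+4\le N$ states. Since $\log(2N/m)/m\le9\ln(N/r)/r$,
$$\operatorname{dist}(v)\ge\theta/800\ge\rho(N,m)/4800.\tag{6}$$

Now let $N/c_4<m\le N^{(1/2-\eta)N}$. Take $r=\lfloor\eta N/\max(c_4,2e^2c_3)\rfloor$ and $\theta=r^{-1/2}$. For large $N$, we have $5\le r\le m$ and $|X|+1\le\eta N$. Apply Lemma 3.2 with $T=\log(5m/r)\le(\frac12-\eta)N\log N$. It gives
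$$\frac r{10m}\le\epsilon\le\frac r{5m}\qquad\text{and}\qquad q\le(1-2\eta+o(1))N\le(1-\eta)N,$$
uniformly in $m$. So Proposition 3.3 gives an $m$-consistent $v$ on at most $N$ states with $\operatorname{dist}(v)\ge\sqrt r/(4000m)$. This suffices, because $\rho(N,m)\le\sqrt{2N}/m$ for all $m$. ∎

## 4 AVOIDING SURE LOSS

A weaker demand on $v$ is that it dominate some probability measure; Walley [1991] calls this *avoiding sure loss*. Let
$$\operatorname{loss}(v)=\min_\mu\max_A(\mu(A)-v(A)),$$
and let $\Gamma(N,m)$ be its supremum over $m$-consistent set functions on at most $N$ states. Clearly $\Gamma\le\Delta$. Here chaining does far better than the argument of Section 2. The example in part (b) below borrows the use of covering numbers from constructions of pathological submeasures [Herer and Christensen 1975]; see also the undominated lower probabilities of Papamarcou and Fine [1986].

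**Theorem 4.1:** *Let $N,m\ge2$.*

*(a) $\Gamma(N,m)\le\max\left(\sqrt{8\ln(2m^2)/m},\ 2\lceil\log\log N\rceil/m\right)$.*

*(b) If $L$ is an integer with $1\le L\le m$ and $L+2\log m+2\le\log\log N$, then $\Gamma(N,m)\ge L/(4m)$.*

**Proof:** For (a), let $v$ be $m$-consistent, with $\zeta=\operatorname{loss}(v)\ge\sqrt{8\ln(2m^2)/m}$. By the minimax theorem, there is a random set $C$ with $\mathbb E[\underline v(C)-1_C(\omega)]\ge\zeta$ for all $\omega$. Take $m$ independent copies $C_i$, and let
$$D_0=\Big\{\omega:\sum_i1_{C_i}(\omega)>\sum_i\underline v(C_i)-\zeta m/2\Big\}.$$
For $D\ne\Omega$, inequality (1) implies
$$m\,\underline v(D)\ge\sum_i\underline v(C_i)-\max_{\overline D}F.\tag{7}$$
So $\underline v(D_0)\ge\zeta/2$ always. By Hoeffding's inequality, each state lies in $D_0$ with probability at most $p_0=1/(2m^2)$.

Let $D_{j+1}$ consist of the states lying in at least two of $m$ independent copies of $D_j$. By (7) and induction, $\underline v(D_j)\ge\zeta/2-j/m$ always. Each state lies in $D_j$ with probability at most $p_j$, where $p_{j+1}=m^2p_j^2$; thus $m^2p_j=2^{-2^j}$. For $j=\lceil\log\log N\rceil$ we have $p_j<1/N$, so $D_j$ is sometimes empty. Hence $\zeta\le2j/m$.

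For (b), let $b=m2^L$ and $d=4mb$. Let $\Omega$ consist of the $b$-element subsets of $\{1,\ldots,d\}$, so $|\Omega|\le2^d\le N$. Put $S_i=\{\omega:i\notin\omega\}$, and let $\tau(A)$ be the least number of sets $S_i$ whose union contains $A$. Then $\tau(\Omega)=b+1$. For $A\neq\emptyset$, define
$$v(A)=1-\frac{\max(0,L-\log\tau(A))}{2m}\in[\tfrac12,1].$$
Under any probability measure the $S_i$ have average probability $1-1/(4m)$, while $v(S_i)=1-L/(2m)$. So $\operatorname{loss}(v)\ge L/(4m)$.

To check $m$-consistency, take an $(n,k)$-cover of $(A,\Omega)$ by at most $m$ sets, which we may assume nonempty. Those of value less than 1 have $\tau<2^L$, so together they miss a state. Hence at least $k$ of the sets have value 1. Remove $k$ such sets. If $n=0$ or $A=\emptyset$, we are done.

Otherwise $n+j$ sets remain, for some $j\ge0$, and they cover $A$ $n$ times. Any $j+1$ of them cover $A$, so some $n$ of them have $\tau\ge\tau(A)/(j+1)$. The other $j$ have value at least $\frac12$. The total value of the remaining sets is therefore at least
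$$nv(A)-\frac{n\log(j+1)}{2m}+\frac j2\ge nv(A).\qquad∎$$

**Corollary 4.2:** *Fix a sufficiently small $\gamma>0$. For all large $N$, the least $m$ with $\Delta(N,m)\le\gamma$ is $\Theta(\gamma^{-2}\log N)$, and the least $m$ with $\Gamma(N,m)\le\gamma$ is $\Theta(\gamma^{-1}\log\log N)$. The implied constants are absolute.*

**Proof:** Both quantities are nonincreasing in $m$. For $\Delta$, use Theorem 2.2 with $\eta=\frac14$, noting that $\log(2N/m)=\Theta(\log N)$ for $m\le\sqrt N$. For $\Gamma$, use Theorem 4.1, taking $L=\lfloor\frac12\log\log N\rfloor$ and $m=\lfloor L/(5\gamma)\rfloor$ in part (b). ∎

## 5 APPROXIMATE COMPLETENESS

The formulas of Halpern and Pucella's logic are Boolean combinations of inequalities $\sum_ib_il(\varphi_i)\ge\alpha$ with real coefficients. Each $\varphi_i$ is propositional, and $l$ denotes upper probability. Their system $\mathbf{AX}^{up}$ contains propositional reasoning (**Taut** and **MP**) and all valid reasoning about linear inequalities (**Ineq**). Its remaining axioms say that $l(\mathit{false})=0$, $l(\mathit{true})=1$, $l(\varphi)\ge0$, equivalent formulas get equal values, and UP3 holds. The last of these is the scheme **L4**. Let $\mathbf{AX}^{up}_m$ be the result of restricting **L4** to covers by at most $m$ formulas.

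Call a system *$\gamma$-complete for $p$ propositions* if, whenever $\sum_ib_il(\varphi_i)\ge\alpha$ is valid and mentions at most $p$ primitive propositions, the system proves
$$\sum_ib_il(\varphi_i)\ge\alpha-\gamma\sum_i|b_i|.$$

**Theorem 5.1:** *Let $m,p\ge1$ and $\gamma\ge0$.*

*(a) $\mathbf{AX}^{up}_m$ is $\gamma$-complete for $p$ propositions iff $\gamma\ge\Delta(2^p,m)$.*

*(b) Suppose $\max(m,4)\le2^p/c_4$. Let $\mathbf{AX}$ consist of **Taut**, **MP**, **Ineq**, and any set of valid axioms that each contain at most $m$ distinct terms $l(\varphi)$. If $\mathbf{AX}$ is $\gamma$-complete for $p$ propositions, then $\gamma\ge\rho(2^p,m)/4800$.*

**Proof:** Suppose $\gamma\ge\Delta(2^p,m)$. For each set $A$ of truth assignments to the $p$ propositions, choose a formula $\varphi_A$ defining it. Then $\mathbf{AX}^{up}_m$ proves a finite list of linear inequalities saying that $A\mapsto l(\varphi_A)$ is an $m$-consistent set function. Every solution has distance at most $\gamma$ from the upper probability measures, so it satisfies the weakened form of each valid inequality. By **Ineq** and propositional reasoning, that weakened form is provable.

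For the lower bounds, let $v$ be a set function on $\Omega$, with $|\Omega|\le2^p$ and $\operatorname{dist}(v)>0$. Identify the states with distinct truth assignments to the $p$ propositions, taking all other propositions to be false. Choose a map $\pi$ from all $2^p$ assignments to $\Omega$ that fixes $\Omega$, and now let $\varphi_A$ define $\pi^{-1}(A)$.

By Theorem 2.1, the upper probability measures on $\Omega$ form a closed convex set. So there are $\alpha$ and $(b_A)$ with $\sum|b_A|=1$ such that all of them satisfy $\sum b_A\mathcal P^*(A)\ge\alpha$, while $\sum b_Av(A)=\alpha-\operatorname{dist}(v)$. In every structure, $A\mapsto l(\varphi_A)$ is an upper probability measure on $\Omega$. Hence $\sum b_Al(\varphi_A)\ge\alpha$ is valid.

Now interpret $l(\varphi)$ as the value of $v$ on the states satisfying $\varphi$. If this makes the axioms of a $\gamma$-complete system true, it makes its theorems true, so $\gamma\ge\operatorname{dist}(v)$. For (a), this applies to every $m$-consistent $v$. For (b), take the function in (6). By Proposition 3.3(c), it agrees with an upper probability measure on the terms of any one added axiom, so it makes that axiom true. ∎

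## 6 CONCLUSION

We have measured what is lost by restricting the Anger–Lembcke characterization to covers with $m$ sets. For large $N$ and $m\le N^{(1/2-\eta)N}$, the loss is that of rounding a single large cover to a small one, up to a factor depending only on $\eta$. For $m$ up to a constant fraction of $N$, real coefficients and other axioms with $m$ terms give no better rate. For avoiding sure loss to a fixed accuracy, on the other hand, chaining reduces the required cover size exponentially.

We have not optimized the constants, and two ranges remain open. We do not know the order of $\Delta(N,m)$ when $m=N^{(1/2-o(1))N}$, where it falls to zero. Nor do our bounds on $\Gamma(N,m)$ match once $m\log m$ is much larger than $(\log\log N)^2$.
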